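\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathcal{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\RH}{\mathbf{R}\mathcal{H}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Tracking Performance Limitations of MIMO Networked Control Systems under Nonlinear Control, Random Delays and Packet Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the tracking performance limitation of continuous-time multi-input multi-output (MIMO) networked control systems. The feedback path has fixed encoder gains, additive quantization noise, bandwidth filters and nonzero Gaussian channel noise. Chen, Gui, Wu, Liu and Yan treated this path for linear time-invariant controllers and right-invertible plants with simple unstable poles and nonminimum phase zeros, without delay or loss. We determine the limitation over all causal stabilizing controllers. The plant is any proper rational matrix without imaginary-axis poles. Packets may be lost, delayed and reordered according to any stationary law that is independent of the signals. The quantization noise is taken to be the white limit of a fast sequence of independent uniform samples. The limitation is the classical reference term plus the expected weighted trace of the inverse of a random information matrix. Quantization enters this matrix through an effective variance, which is below the true variance exactly when the bandwidth filter has a direct feedthrough. Linear controllers are therefore optimal when all filters are strictly proper. When all filters have a feedthrough and the plant is unstable, they miss the limitation whenever it is finite. Without losses, the ratio of the two network terms is then unbounded as the channel noise decreases. Closed forms are given for channel delays, and for a scalar one-pole plant on a flat channel with Markov outages.
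\end{abstract}

\section{INTRODUCTION}
\IEEEPARstart{I}{n} a networked control system (NCS) the measurements reach the controller through a communication link. The link adds noise, filters and quantizes the signal, and delays or loses part of it. A basic question is how much tracking error these effects force on every controller.

For an ideal link the answer is classical. The optimal error of a two-degree-of-freedom (2DOF) controller for a right-invertible plant is set by the nonminimum phase (NMP) zeros and their directions \cite{CQT}. With a noisy link the unstable poles matter as well. They determine the signal-to-noise ratio needed for stabilization \cite{BMF}, also for colored and correlated noises \cite{GVC}, and they enter the optimal tracking error over additive white noise channels \cite{LCTS}. Tracking over an erasure channel is studied in \cite{Jiang}. These results concern linear controllers.

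The closest work is that of Chen, Gui, Wu, Liu and Yan \cite{Chen}. Their feedback path combines an encoder, uniform quantization noise, a bandwidth filter and channel noise. Their main result, Theorem~2, expresses the optimal tracking error of a MIMO plant through its poles and zeros and the channel parameters. It assumes a linear time-invariant (LTI) controller, a right-invertible plant, and simple unstable poles and NMP zeros. Packet dropouts and network delay are left as open problems. Since uniform noise is not Gaussian, it is also unclear whether the LTI optimum is a limitation for other controllers.

Two further lines of work bear on these questions. Estimation and control with lost packets and Gaussian noise lead to random Riccati equations \cite{Sinopoli,Schenato}. For fast-sampled observations in non-Gaussian noise, Goggin \cite{Goggin} showed that a Kalman filter applied to the score of the observations is asymptotically optimal, so that Fisher information replaces the inverse variance. Infinite-horizon and quantitative versions appear in \cite{CLB,BG}. In those filtering results the observation noise is independent of the process noise. In the channel of \cite{Chen}, one quantization sample is both: it reaches the receiver directly, and it drives the state of the bandwidth filter. Moreover, its Fisher information is infinite, and the plant is unstable.

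This paper finds the limitation for that channel. As in \cite{Chen}, quantization noise is additive and the encoder gains are fixed. We assume nonzero Gaussian channel noise and no plant poles on the imaginary axis, and we define white uniform noise as a fast-sampling limit. The contributions are the following.

(i) The exact limitation is obtained over all causal stabilizing controllers. Poles and zeros may be repeated, and the plant need not be right invertible.

(ii) Losses, delays and reordering may follow any stationary law that is independent of the signals, with arbitrary dependence across time and channels. A necessary and sufficient condition for a finite limitation is given. In this model, this answers the question on dropouts and delay raised in \cite{Chen}.

(iii) The optimum over linear controllers is also found. It is the true limitation if all bandwidth filters are strictly proper. For unstable plants it is not if all filters have a feedthrough, and its network term can then be too large by an arbitrary factor.

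Section~\ref{s2} collects notation and standard facts. Section~\ref{s3} formulates the problem and proves three lemmas. Section~\ref{s4} gives the limitations, first for single-input single-output (SISO) and then for MIMO systems. Section~\ref{s5} contains an example, and Section~\ref{s6} concludes.

\section{PRELIMINARIES}\label{s2}
Expectation and trace are written $\E$ and $\Tr$. The inner product and norm of $L^2$ in the time domain are $\ip{\cdot}{\cdot}$ and $\|\cdot\|$, and $\|X\|_{(i)}=(\E|X|^i)^{1/i}$ for a random variable $X$. A white Gaussian noise $n$ of intensity $\sigma^2$ satisfies $\ip{g}{n}\sim\mathcal N(0,\sigma^2\|g\|^2)$. The stable proper real-rational matrices form $\RH_\infty$, and the strictly proper ones among them form $\RH_2$, with norm $\|\cdot\|_2$. A transfer function applied to a signal means causal convolution. We set $\Tr X^{-1}=\infty$ for singular $X\succeq0$.

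We use the general inner--outer factorization \cite{OV,ZDG}. Every $N\in\RH_\infty$ with $m$ rows can be written as
\begin{equation}\label{io}
N=LN_o,
\end{equation}
where $L$ is square and inner, $L(\infty)=I$, and $N_o\in\RH_\infty$. The column space of $N_o(s)$ is spanned by one fixed subspace $\mathcal Y\subset\mathbb R^m$ for all $\operatorname{Re}s>0$. The set $N_o\RH_2$ is dense among the elements of $\RH_2$ with columns in $\mathcal Y$. We write $P_{\mathcal Y}$ for the orthogonal projection onto $\mathcal Y$. The inner factor has a realization
\begin{equation}\label{Lreal}
\begin{aligned}
L&=I-H^T(sI+Z^T)^{-1}H,\\
L^{-1}&=I+H^T(sI-Z)^{-1}H,
\end{aligned}
\end{equation}
with $-Z$ Hurwitz and $Z+Z^T=HH^T$. If $N$ is right invertible, then $\mathcal Y=\mathbb R^m$ and $L$ is the usual all-pass factor of the NMP zeros.

Finally, independent centered variables $X_j$ with uniformly bounded fourth moments satisfy
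\begin{equation}\label{mom}
\Big\|\sum_j a_jX_j\Big\|_{(4)}\le \mathrm{const}\,\Big(\sum_j a_j^2\Big)^{1/2}.
\end{equation}

\section{PROBLEM FORMULATION}\label{s3}
\emph{Plant and reference.} The plant $G$ is proper and real rational, with $m$ outputs and no pole on the imaginary axis. Write
\[
\dot x=Ax+Bu,\qquad y=Cx+G_su,
\]
where $-A$ is Hurwitz, $(A,B)$ is controllable, and $G_s\in\RH_\infty$ starts at rest. The initial state is $x(0)=\xi\sim\mathcal N(0,\Xi_0)$ with $\Xi_0\succ0$. For $t<0$ we put $u=0$ and $x=e^{At}\xi$. The $k$th row of $C$ is $C_k$.

The reference is $r=W\dot\beta$, where $W\in\RH_\infty$ and $\beta$ is a standard Brownian motion that the controller observes. The white reference of \cite{Chen} is $W=\operatorname{diag}\{\sigma_{rk}\}$. We assume that the range of $W(\infty)$ lies in that of $G(\infty)$. Otherwise $y-r$ always contains white noise.

\emph{Channels.} The output of channel $k$ is
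\begin{equation}\label{chan}
w_k=f_k(\lambda_ky_k+q_k)+n_k .
\end{equation}
Here $\lambda_k\neq0$ is the encoder gain, and $f_k\in\RH_\infty$ is the bandwidth filter, with feedthrough $d_k=f_k(\infty)$. The noise $n_k$ is white Gaussian of intensity $\sigma_{nk}^2>0$. The decoder is part of the controller.

A continuous-time white noise has no marginal distribution, so uniform white noise must be defined by a limit. Cut time into slots of length $h$, and let $b_j$ be $h^{-1/2}$ times the indicator of $[jh,(j+1)h)$. We take
\[
q_k=\sum_{j\ge0}q_{kj}b_j ,
\]
where the $q_{kj}$ are independent, centered and uniform, with variance $\sigma_{qk}^2>0$. As $h\to0$, $q_k$ becomes white with intensity $\sigma_{qk}^2$. All of $\xi,\beta,q_k,n_k$ are independent.

\emph{Network.} Let $\D_k(t)\subset(-\infty,t]$ be the set of instants at which the value of $w_k$ has been delivered, with its time stamp, by time $t$. These random sets increase with $t$ and have finitely many boundary points in each bounded interval. They do not depend on $h$, and they are independent of $\xi,\beta,q,n$. We assume that the law of $(\D_k(t)-t)_{k\le m}$ does not depend on $t$, and we write $\D=(\D_k)_{k\le m}$ for a sample from it. For example, a constant delay gives $\D_k=(-\infty,-\tau_k]$, and lost or late packets make gaps in $\D_k$.

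\emph{Controllers.} By subtracting the response to its own past inputs, the controller obtains the delivered part of
\begin{equation}\label{free}
w_k^0(t)=\gamma_k(t)\xi+(f_kq_k)(t)+n_k(t),
\end{equation}
where $\gamma_k(t)=\lambda_kC_kf_k(A)e^{At}$. Let $\mathcal I_t$ be the completed right-continuous filtration generated by the past of $\beta$, the past of the network, and $w_k^0$ on $\D_k(t)\cap[0,t]$.

A controller is \emph{admissible} if $u=u_0+Q_0\dot\beta$, where $Q_0$ is constant with $G(\infty)Q_0=W(\infty)$, $u_0$ is progressively measurable for $\mathcal I_t$, and
\[
\limsup_{T\to\infty}\frac1T\int_0^T\E(|x|^2+|u_0|^2)\,dt<\infty .
\]
Adaptedness to the control-free signals is the usual well-posedness convention; see \cite{GL}. It holds for LTI feedback, and for every causal law that acts after a positive delay, however short. A controller is \emph{linear} if, given the network, $u_0$ is linear in $\beta$ and the data.

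The performance index is
\[
J=\limsup_{T\to\infty}\frac1T\int_0^T\E|y-r|^2dt .
\]
Let $J_h^*$ be its infimum over admissible controllers, and put $J^*=\lim_{h\to0}J_h^*$. Define $J^*_{\rm lin}$ in the same way with linear admissible controllers. The existence of both limits is part of Theorem~\ref{th2}.

\begin{remark}
For an ideal network, a stabilizing LTI 2DOF controller with finite cost and strictly proper feedback part is linear and admissible. Its cost tends to the $\mathcal H_2$ cost of \cite{Chen} as $h\to0$. A feedback part that is merely proper gains nothing. Indeed, in the observer-based Youla parameterization one can multiply the feedback parameter by $(1+\varepsilon s)^{-1}$, and the cost converges as $\varepsilon\to0$ by dominated convergence. Hence the LTI optimum studied in \cite{Chen} is at least $J^*_{\rm lin}$.
\end{remark}

\emph{Factorization.} Choose $K$ with $A-BK$ Hurwitz. Put $M=I-K(sI-A+BK)^{-1}B$, and factor $N=GM$ as in (\ref{io}). Since $M^{-1}=I+K(sI-A)^{-1}B$, partial fractions give
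\begin{equation}\label{Go}
L^{-1}G=N_oM^{-1}=C_o(sI-A)^{-1}B+G_o
\end{equation}
with $G_o\in\RH_\infty$. By controllability, $C_o$ is unique, the columns of $C_o$ and $G_o$ lie in $\mathcal Y$, and
\begin{equation}\label{CoC}
LC_o(sI-A)^{-1}-C(sI-A)^{-1}\in\RH_2 .
\end{equation}
Split $L^{-1}W=W_++W_-$, where $W_+\in\RH_\infty$ and $W_-$ is antistable and strictly proper. The reference term is
\begin{equation}\label{J1}
J_1^*=\|W_-\|_2^2+\|(I-P_{\mathcal Y})W_+\|_2^2 .
\end{equation}

\emph{Effective variance.} Consider one sample $\omega=dq+n$, where $q$ is uniform on $[-\ell,\ell]$ with variance $\sigma_q^2$, and $n\sim\mathcal N(0,\sigma^2)$ is independent of $q$. Define
\begin{equation}\label{vdef}
\begin{gathered}
\hat q(\omega)=\E[q\mid\omega],\qquad \mu=\E(q-\hat q(\omega))^2,\\
\frac1v=\frac1\mu-\frac{d^2}{\sigma^2},\qquad
\kappa(\omega)=\frac v\mu\,\hat q(\omega)-\frac{dv}{\sigma^2}\,\omega .
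\end{gathered}
\end{equation}
We call $v$ the effective variance. Its value for $(d_k,\sigma_{nk},\sigma_{qk})$ is $v_k$. The function $\kappa$ is the divergence-free estimator known from orthogonal approximate message passing \cite{MaPing}.

\begin{lemma}\label{le1}
(a) $\mu$ and $v$ are continuous in $d$. We have $0<v\le\sigma_q^2$, with equality if and only if $d=0$.

(b) $\kappa'$ and $\kappa''$ are bounded, and $\E\kappa'(\omega)=0$. The residual $\tilde q=q-\kappa(\omega)$ is centered, has variance $v$, is uncorrelated with $n$, and satisfies
\begin{equation}\label{res}
(v/\mu)(q-\hat q)=\tilde q-dvn/\sigma^2 .
\end{equation}

(c) $\sigma^2+d^2v=1/\mathsf I$, where $\mathsf I$ is the Fisher information of the density of $\omega$. For $d\ne0$ and $\sigma\to0$,
\[
v\sim\frac{\sqrt3\,\sigma_q\sigma}{c_0|d|},\qquad c_0=\int\frac{\phi^2}{\Phi}\approx0.9032,
\]
where $\phi$ and $\Phi$ are the standard normal density and distribution function.
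\end{lemma}
\begin{IEEEproof}
(a) Continuity follows by bounded convergence. Comparison with the best linear estimator gives $1/\mu\ge1/\sigma_q^2+d^2/\sigma^2$, with equality only if $\hat q$ equals that estimator. This holds for $d=0$. It fails for $d\neq0$, because $\hat q$ is bounded.

(b) Differentiating Bayes' formula gives $\hat q'=d\sigma^{-2}\operatorname{Var}(q\mid\omega)$. Likewise, $\hat q''$ is $d^2\sigma^{-4}$ times the third conditional central moment. Both are bounded, and $\E\hat q'=d\mu/\sigma^2$, so $\E\kappa'=0$. Equation (\ref{res}) follows from $v/\mu=1+d^2v/\sigma^2$. Since $q-\hat q$ is orthogonal to functions of $\omega$, we have $\E n(q-\hat q)=-d\mu$ and $\E\tilde q(q-\hat q)=\mu$. Multiplying (\ref{res}) by $n$ and then by $\tilde q$ gives $\E n\tilde q=0$ and $\E\tilde q^2=v$.

(c) The score of $\omega$ is $-\E[n\mid\omega]/\sigma^2$. Hence $\mathsf I=(\sigma^2-d^2\mu)/\sigma^4$, which is the first claim. With $a=|d|\ell/\sigma$, the explicit density of $\omega$ gives
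\[
|d|\ell\sigma\,\mathsf I=\int_{-\infty}^{a}\frac{(\phi(x)-\phi(x-2a))^2}{\Phi(x)-\Phi(x-2a)}\,dx .
\]
For $x\le a$ we have $\phi(x-2a)\le\phi(x)$. Log-concavity gives $\Phi(x-2a)/\Phi(x)\le\Phi(-a)/\Phi(a)$. So the integral tends to $c_0$ by dominated convergence. Finally, $\ell=\sqrt3\sigma_q$.
\end{IEEEproof}

The next lemma uses the Stein kernel \cite{Stein}. It allows integration by parts for densities that do not vanish at the ends of their support.

\begin{lemma}\label{le2}
Let $X$ have a continuous, positive, unimodal density $\pi$ on $[-\ell,\ell]$, with mean $\bar x$. Put
\[
S(x)=\frac1{\pi(x)}\int_x^\ell(y-\bar x)\pi(y)\,dy .
\]
Then $|S|\le4\ell^2$ and $\E S(X)=\operatorname{Var}X$. If $n$ is an independent white Gaussian noise of intensity $\sigma^2$ on a Hilbert space, and $\varrho$ is a fixed element of that space, then
\[
\E\big[X-\bar x-S(X)\ip{\varrho}{n}/\sigma^2\;\big|\;X\varrho+n\big]=0 .
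\]
\end{lemma}
\begin{IEEEproof}
The integral in $S$ also equals $\int_{-\ell}^x(\bar x-y)\pi(y)dy$. On one of the two ranges of integration $\pi(y)\le\pi(x)$, which gives the bound. Fubini's theorem gives the mean.

Let $Y=\ip{\varrho}{X\varrho+n}$. The posterior density of $X$ is proportional to $\pi l$, where $l(x)=\exp((xY-x^2\|\varrho\|^2/2)/\sigma^2)$. We have $(l'/l)(X)=\ip{\varrho}{n}/\sigma^2$ and
\[
(S\pi l)'=-(x-\bar x-Sl'/l)\,\pi l .
\]
Integrate this identity, noting that $S\pi$ vanishes at $\pm\ell$.
\end{IEEEproof}

The third lemma reduces tracking to estimation. It combines the classical cheap-control argument \cite{KS} with the martingale property of conditional means. Let $\hat x(t)=\E[x(t)\mid\mathcal I_t]$, and let $\Sigma_h(t)$ be the covariance of $x-\hat x$. This error equals $e^{At}(\xi-\E[\xi\mid\mathcal I_t])$, so it does not depend on the controller.

\begin{lemma}\label{le3}
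If $\sup_t\Tr\Sigma_h(t)<\infty$, then $J_h^*-J_1^*$ lies between the lower and upper limits of $\Tr C_o\Sigma_h(t)C_o^T$ as $t\to\infty$. This holds for any law of the $q_{kj}$.
\end{lemma}
\begin{IEEEproof}
Take an admissible controller, and put
\[
e_o=C_ox+G_ou-W_+\dot\beta .
\]
The white terms cancel, so $e_o$ has finite average power. By (\ref{Lreal}) and partial fractions, $W_-=H^T(sI-Z)^{-1}Y$ for some matrix $Y$. Then $LW_-=H^T(sI+Z^T)^{-1}Y$ and $\|W_-\|_2^2=\Tr Y^TY$.

By (\ref{Go}) and (\ref{CoC}), $y-r$ equals $e=Le_o-LW_-\dot\beta$ up to an exponentially decaying term. We can realize $e$ as
\[
e=e_o-H^T\zeta,\qquad d\zeta=(-Z^T\zeta+He_o)dt+Yd\beta,
\]
with $\zeta(0)=0$. It\^o's formula for $|\zeta|^2$ gives
\[
\int_0^T\!\E|e|^2dt=\int_0^T\!\E|e_o|^2dt+T\|W_-\|_2^2-\E|\zeta(T)|^2 .
\]
The process $\zeta$ has finite average power, so $\E|\zeta(T)|^2$ is bounded along some sequence $T\to\infty$. Hence $J-\|W_-\|_2^2$ lies between the lower and upper limits of the time average of $\E|e_o|^2$. Orthogonality gives
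\begin{equation}\label{split}
\E|e_o|^2=\Tr C_o\Sigma_hC_o^T+\E|(I-P_{\mathcal Y})W_+\dot\beta|^2+\E|\epsilon|^2,
\end{equation}
where $\epsilon=C_o\hat x+G_ou-P_{\mathcal Y}W_+\dot\beta$. The middle term tends to the second term of (\ref{J1}). This proves the lower bound.

For the upper bound, let $\hat\xi_t=\E[\xi\mid\mathcal I_t]$, and define the martingale $\iota(t)=\int_0^te^{As}d\hat\xi_s$. Then $d\hat x=(A\hat x+Bu)dt+d\iota$, and
\[
d\,\E\iota\iota^T=(A\Sigma_h+\Sigma_hA^T)dt-d\Sigma_h .
\]
So $\E|\iota(T)|^2\le c_1(1+T)$ for a constant $c_1$. Because $\iota$ has orthogonal increments, $V\dot\iota$ has average power at most $c_1\|V\|_2^2$ for every $V\in\RH_2$. Use the control
\[
u=-K\hat x+(Q_0+Q)\dot\beta+R\dot\iota,\qquad Q,R\in\RH_2 ,
\]
which is admissible. Put $V_0=(C_o-G_oK)(sI-A+BK)^{-1}$. Since $V_0B+G_o=N_o$, up to a decaying term we get
\[
\epsilon=\big(N_oQ+N_oQ_0-P_{\mathcal Y}W_+\big)\dot\beta+(N_oR+V_0)\dot\iota .
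\]
Both $N_oQ_0-P_{\mathcal Y}W_+$ and $V_0$ lie in $\RH_2$ and have columns in $\mathcal Y$. By density, the average power of $\epsilon$ can be made arbitrarily small. Now apply (\ref{split}).
\end{IEEEproof}

\section{TRACKING PERFORMANCE LIMITATIONS OF NCSs}\label{s4}
We begin with a SISO case in which every effect is explicit, and then prove the general result. Let $\varphi_k$ be a stable rational function with stable inverse such that, on the imaginary axis,
\begin{equation}\label{spec}
|\varphi_k|^2=\sigma_{nk}^2+v_k|f_k|^2 .
\end{equation}

\subsection{Tracking Performance Limitations of SISO NCSs}
\begin{theorem}\label{th1}
Let $G$ be SISO, with one unstable pole $p$ and with NMP zeros $z_i$ counted with multiplicity. Let $W=\sigma_r$, with $G(\infty)\ne0$ unless $\sigma_r=0$, and let $f(p)\ne0$.

(a) If the network has a constant delay $\tau$ and no loss, then $J^*=2\sigma_r^2\sum_i\operatorname{Re}z_i+J_2^*$, where
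\begin{equation}\label{siso}
J_2^*=\frac{2p\,e^{2p\tau}\varphi(p)^2}{\lambda^2f(p)^2}\prod_i\Big|\frac{p+\bar z_i}{p-z_i}\Big|^2 .
\end{equation}

(b) Suppose in addition that $f$ is constant, and that data are lost whenever a stationary two-state Markov chain is off. Let $\rho_f>0$ be its failure rate and $\rho_r>0$ its recovery rate. If $\rho_r>2p$, then (\ref{siso}) is multiplied by
\[
1+\frac{\rho_f}{\rho_r-2p}.
\]
If $\rho_r\le2p$, no admissible controller exists.
\end{theorem}
\begin{IEEEproof}
We use Theorem~\ref{th2} and Corollary~\ref{co1} below, whose proofs do not depend on this theorem.

(a) Here $J_1^*=\sigma_r^2\Tr H^TH=2\sigma_r^2\Tr Z$, and $C_o=C/L(p)$ by (\ref{CoC}). Equation (\ref{lyap}) reads $2p\Pi=\lambda^2C^2f(p)^2e^{-2p\tau}/\varphi(p)^2$. This gives (\ref{siso}).

(b) Let $\theta\in\{0,1\}$ be the chain. For constant $f$, the operator (\ref{Gam}) is the scalar $\varphi^2$. So the losses multiply $\Pi$ by a variable distributed as
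\[
X=2p\int_{-\infty}^0\theta(s)e^{2ps}ds .
\]
This is the stationary solution of $\dot X=2p(\theta-X)$. Put $a=\rho_r/2p$ and $b=\rho_f/2p$. Stationarity of $\E X^{i+1}$ and of $\E\theta X^i$ gives
\[
\E\theta X^i=\E X^{i+1},\qquad (i+a)\E X^i=(i+a+b)\E X^{i+1}.
\]
Thus $X$ has the Beta$(a,b)$ law, as is classical for a filtered telegraph signal. Its inverse has mean $(a+b-1)/(a-1)$ if $a>1$, and infinite mean otherwise.
\end{IEEEproof}

\begin{remark}
The factor in (b) is not a function of the loss fraction $\rho_f/(\rho_f+\rho_r)$ alone. It also depends on the length of the outages relative to $1/p$.
\end{remark}

\subsection{Tracking Performance Limitations of MIMO NCSs}
Fix a realization of $\D$. Let $F_k$ be convolution by $f_k$ on $L^2(-\infty,0]$, and let $F_k^*$ be its adjoint. Let $\nu_k$ be the function equal to $v_k$ on $\D_k$ and to $\sigma_{qk}^2$ elsewhere. On $L^2(\D_k)$, whose elements we extend by zero, define
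\begin{equation}\label{Gam}
\Gamma_k=\sigma_{nk}^2I+\mathbf 1_{\D_k}F_k\nu_kF_k^* .
\end{equation}
With $\Gamma_k^{-1}$ acting on each entry of the row $\gamma_k$, put
\begin{equation}\label{Pi}
\Pi=\sum_{k=1}^m\int_{\D_k}\gamma_k^T\,\Gamma_k^{-1}\gamma_k\,ds,\quad
\Pi_0=\sum_{k=1}^m\int_{\D_k}\gamma_k^T\gamma_k\,ds .
\end{equation}
Each $\Gamma_k$ lies between $\sigma_{nk}^2I$ and $(\sigma_{nk}^2+\sigma_{qk}^2\|f_k\|_\infty^2)I$. So $\Pi$ lies between two fixed positive multiples of $\Pi_0$.

\begin{theorem}\label{th2}
Consider the NCS of Section~\ref{s3}.

(a) If $\E\Tr\Pi_0^{-1}=\infty$, no admissible controller exists for any $h$.

(b) If $\E\Tr\Pi_0^{-1}<\infty$, then $J_h^*$ is finite for every $h$, and
\begin{equation}\label{main}
J^*=J_1^*+\E\Tr\big(C_o\Pi^{-1}C_o^T\big).
\end{equation}

(c) In case (b), $J^*_{\rm lin}$ is given by (\ref{main}) with $\Pi$ replaced by the matrix $\Pi_{\rm lin}$ obtained on setting $v_k=\sigma_{qk}^2$ for all $k$.
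\end{theorem}
\begin{IEEEproof}
\emph{Step 1: reduction to a fixed network realization.} Fix $t$, condition on the network, and shift time so that $t$ becomes $0$. Let $\theta_k$ be the indicator of $\D_k\cap[-t,0]$. By (\ref{free}), the task is to estimate
\[
x^0=e^{At}\xi\sim\mathcal N(0,\Xi_t),\qquad \Xi_t=e^{At}\Xi_0e^{A^Tt},
\]
from the data $\theta_kw_k^0$, where now $w_k^0=\gamma_kx^0+F_kq_k+n_k$. Let $\Sigma_{h,t}(\D)$ be the error covariance of the conditional mean. Then $\Sigma_h(t)=\E\,\Sigma_{h,t}(\D)$. The passage to a right-continuous filtration affects this identity at countably many $t$ at most, because $\E|\hat\xi_t|^2$ is monotone. Such $t$ do not affect the time averages in Lemma~\ref{le3}, and we ignore them.

Let $\Pi_{0,t}=\sum_k\int\theta_k\gamma_k^T\gamma_k\,ds$. Revealing $q$ can only reduce the error, and restricting to linear estimators can only increase it. Hence
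\begin{equation}\label{sand}
c_2(\Xi_t^{-1}+\Pi_{0,t})^{-1}\preceq\Sigma_{h,t}(\D)\preceq c_3(\Xi_t^{-1}+\Pi_{0,t})^{-1},
\end{equation}
with positive constants independent of $h,t,\D$.

Since $\Xi_t^{-1}\to0$, the left inequality and Fatou's lemma show that $\Tr\Sigma_h(t)\to\infty$ in case (a). As $\E|x(t)|^2\ge\Tr\Sigma_h(t)$, part (a) follows.

Next,
\[
\Pi_0-\Pi_{0,t}\preceq e^{-A^Tt}\Big(\sum_k\int_{-\infty}^0\gamma_k^T\gamma_k\,ds\Big)e^{-At}\preceq c_4\Xi_t^{-1}.
\]
So (\ref{sand}) gives $\Sigma_{h,t}(\D)\preceq c_5\Pi_0^{-1}$, which is integrable in case (b). In particular, Lemma~\ref{le3} applies for every $h$.

From now on, limits are taken as $h\to0$ and $t\to\infty$ in any manner. By dominated convergence and Lemma~\ref{le3}, it suffices to prove
\begin{equation}\label{goal}
\eta^T\Sigma_{h,t}(\D)\eta\to\eta^T\Pi^{-1}\eta
\end{equation}
for each vector $\eta\neq0$ and each fixed $\D$ with $\Pi_0\succ0$. Put
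\[
a=\Pi^{-1}\eta,\qquad\chi_k=\Gamma_k^{-1}(\gamma_ka),\qquad\alpha_k=F_k^*\chi_k .
\]
Then $\gamma_ka-F_k\nu_k\alpha_k=\sigma_{nk}^2\chi_k$ on $\D_k$, and
\begin{gather}
\sum_k\ip{\chi_k}{\gamma_k}=\eta^T,\label{unb}\\
\sum_k\big(\sigma_{nk}^2\|\chi_k\|^2+\ip{\alpha_k}{\nu_k\alpha_k}\big)=\eta^T\Pi^{-1}\eta .\label{val}
\end{gather}

When working on one channel we drop the index $k$, write $\sigma=\sigma_n$, and put $n_j=\ip{b_j}{n}$. A slot contained in $[-t,0]$ is \emph{inner} if it lies in $\D_k$, and \emph{outer} if it is disjoint from $\D_k$. For any $g\in L^2(-\infty,0]$,
\begin{equation}\label{proj}
\sum_{\rm inner}\ip{g}{b_j}b_j\to\mathbf 1_{\D_k}g,\quad
\sum_{\rm outer}\ip{g}{b_j}b_j\to(1-\mathbf 1_{\D_k})g
\end{equation}
in $L^2$, whatever the phase of the slots. For continuous $g$ with compact support, this holds because only boundedly many slots in the support meet the boundary of $\D_k$. The general case follows because the maps are contractions.

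Write $F=d+F^0$. The impulse response of $F^0$ is bounded and decays exponentially. Hence, uniformly in $j$,
\begin{equation}\label{small}
\begin{gathered}
\|F^0b_j\|+\|(F^0)^*b_j\|=O(\sqrt h),\\
d_h:=\ip{b_j}{Fb_j}=d+O(h).
\end{gathered}
\end{equation}

\emph{Step 2: lower bound.} We use the covariance inequality that underlies Bayesian Cram\'er--Rao bounds \cite{WW}. If
\begin{equation}\label{cond}
\E[\Psi\mid\text{data}]=0,\qquad\E x^0\Psi=a,
\end{equation}
then the Cauchy--Schwarz inequality gives
\begin{equation}\label{CS}
\eta^T\Sigma_{h,t}\eta\ge(\eta^Ta)^2/\E\Psi^2 .
\end{equation}
A first choice is
\[
\Psi_0=a^T\Xi_t^{-1}x^0-\sum_k\ip{\theta_k\gamma_ka}{n_k}/\sigma_{nk}^2 .
\]
Given $q$, this variable is centered, jointly Gaussian with the data, and uncorrelated with them. So it satisfies (\ref{cond}). We reduce its variance by subtracting terms that preserve (\ref{cond}).

In this step, $\hat q,\mu,v,\tilde q$ are formed with $d_h$ in place of $d$. They converge as needed by Lemma~\ref{le1}(a). For an inner slot put
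\[
\omega_j=d_hq_j+n_j,\quad\varrho_j=\theta Fb_j-d_hb_j,\quad\bar q_j=\hat q(\omega_j).
\]
Let $S_j$ be the Stein kernel of the conditional density of $q_j$ given $\omega_j$, evaluated at $q_j$. This density is a truncated Gaussian or is uniform, so it is unimodal, and $\E S_j=\mu$. For an outer slot put $\varrho_j=\theta Fb_j$ and $\bar q_j=0$, and let $S_j$ be the kernel of the uniform density, so that $\E S_j=\sigma_q^2$.

In both cases $\varrho_j\perp b_j$, $\varrho_j$ vanishes before slot $j$, and $\|\varrho_j\|=O(\sqrt h)$. Define
\[
\psi_j=q_j-\bar q_j-S_j\ip{\varrho_j}{n}/\sigma^2 .
\]
Condition on $x^0$, on the noises of the other channels, and on all $q_i$ with $i\ne j$. The data are then a function of $q_j\varrho_j+n^\perp$ and, for an inner slot, of $\omega_j$. Here $n^\perp$ is the part of $n$ orthogonal to $b_j$, which is independent of $(q_j,n_j)$. Apply Lemma~\ref{le2}, conditionally on $\omega_j$ if the slot is inner. It gives $\E[\psi_j\mid x^0,\text{data}]=0$.

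Put $\alpha_j=\ip{\alpha}{b_j}$. Let $\tilde\alpha_j=\alpha_jv/\mu$ for inner slots and $\tilde\alpha_j=\alpha_j$ for outer slots, and define
\[
\Lambda=\ip{\theta\gamma a}{n}/\sigma^2+\sum_j\tilde\alpha_j\psi_j .
\]
Then $\Psi=a^T\Xi_t^{-1}x^0-\sum_k\Lambda_k$ satisfies (\ref{cond}), and its summands are independent and centered. By (\ref{res}),
\begin{align}
\Lambda={}&\ip{\theta(\gamma a-F\alpha^h)}{n}/\sigma^2
+\sum_{\rm inner}\alpha_j\tilde q_j+\sum_{\rm outer}\alpha_jq_j\nonumber\\
&-\sigma^{-2}\sum_j\tilde\alpha_j(S_j-\E S_j)\ip{\varrho_j}{n},\label{Lam}
\end{align}
where $\alpha^h=v\sum_{\rm inner}\alpha_jb_j+\sigma_q^2\sum_{\rm outer}\alpha_jb_j$.

The terms of the last sum are orthogonal. Indeed, for $j<i$ the centered factor $S_j-\E S_j$ depends only on $(q_j,n_j)$, so it is independent of $(\ip{\varrho_j}{n},S_i,\ip{\varrho_i}{n})$. Since $S_j$ is bounded, that sum has variance $O(h)\|\alpha\|^2$.

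The terms in the first line of (\ref{Lam}) are uncorrelated by Lemma~\ref{le1}(b). By (\ref{proj}), $\alpha^h\to\nu\alpha$, so $\theta(\gamma a-F\alpha^h)\to\sigma^2\chi$. Therefore
\[
\E\Lambda^2\to\sigma^2\|\chi\|^2+\ip{\alpha}{\nu\alpha}.
\]
With (\ref{val}) and $\Xi_t^{-1}\to0$, this gives $\E\Psi^2\to\eta^T\Pi^{-1}\eta=\eta^Ta$. Now (\ref{CS}) proves the lower bound in (\ref{goal}).

\emph{Step 3: upper bound.} We use a one-step estimator in the sense of Le~Cam. Choose $T_0$ such that the part of $\Pi_0$ coming from $[-T_0,0]$ is invertible. Let $\check x$ be the least-squares estimate of $x^0$ from the data in that window. The error $\delta=x^0-\check x$ is a fixed linear functional of $(q,n)$ with an $L^2$ kernel. By (\ref{mom}) and Bessel's inequality, $\|\delta\|_{(4)}$ is bounded uniformly in $h$ and $t\ge T_0$.

Fix $T\ge T_0$ and let $t\ge T$. Put $\chi_k'=\chi_k\mathbf 1_{[-T,0]}$ and $\alpha_k'=F_k^*\chi_k'$, so that $\alpha'_k\in L^1\cap L^2$. Write $\alpha'_{kj}=\ip{\alpha_k'}{b_j}$. Estimate $\eta^Tx^0$ by
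\begin{equation}\label{est}
\eta^T\check x+\sum_k\Big[\ip{\chi_k'}{w_k^0-\gamma_k\check x}-\sum_{\rm inner}\alpha'_{kj}\kappa_k(\check\omega_{kj})\Big],
\end{equation}
where $\check\omega_{kj}=\ip{b_j}{w_k^0-\gamma_k\check x}$. In this step $\kappa$ and $\tilde q$ are formed with $d$, and $\omega_j=dq_j+n_j$.

We first show that $\check\omega_j$ may be replaced by $\omega_j$. We have
\[
\check\omega_j-\omega_j=\ip{b_j}{\gamma}\delta+\pi_j+(d_h-d)q_j,
\]
where $\pi_j=\sum_{i<j}\ip{b_j}{F^0b_i}q_i$. The row $\gamma$ is bounded on $(-\infty,0]$, so $\ip{b_j}{\gamma}=O(\sqrt h)$. By (\ref{mom}) and (\ref{small}), $\|\pi_j\|_{(4)}=O(\sqrt h)$. Taylor's formula and Lemma~\ref{le1}(b) give
\[
\kappa(\check\omega_j)-\kappa(\omega_j)=\kappa'(\omega_j)\ip{b_j}{\gamma}\delta+\kappa'(\omega_j)\pi_j+\varepsilon_j,
\]
with $\|\varepsilon_j\|_{(2)}=O(h)$ uniformly in $j$. Multiply by $\alpha_j'$ and sum over the inner slots. Each of the three resulting sums has root mean square $O(\sqrt h)$:
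\begin{itemize}
\item The $\kappa'(\omega_j)$ are independent, bounded and centered. So (\ref{mom}) gives $\|\sum\alpha_j'\kappa'(\omega_j)\ip{b_j}{\gamma}\|_{(4)}=O(\sqrt h)$, and H\"older's inequality handles the factor $\delta$.
\item The terms $\alpha_j'\kappa'(\omega_j)\pi_j$ are orthogonal, because $\pi_j$ depends only on earlier slots.
\item For the remainders, $\sum|\alpha_j'|\le h^{-1/2}\|\alpha'\|_{L^1}$.
\end{itemize}
Up to $O(\sqrt h)$ in root mean square, (\ref{est}) minus $\eta^Tx^0$ is therefore
\begin{align*}
&\Big(\sum_k\ip{\chi_k'}{\gamma_k}-\eta^T\Big)\delta\\
&+\sum_k\Big[\ip{\chi_k'}{n_k}+\sum_{\rm inner}\alpha_{kj}'\tilde q_{kj}+\sum_{\rm other}\alpha'_{kj}q_{kj}\Big],
\end{align*}
where the last sum runs over all slots that are not inner. By Lemma~\ref{le1}(b) and (\ref{proj}), the variance of the second line tends to
\[
\sum_k\big(\sigma_{nk}^2\|\chi_k'\|^2+\ip{\alpha_k'}{\nu_k\alpha_k'}\big).
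\]
Now let $T\to\infty$. The first line tends to zero by (\ref{unb}), and the variance tends to (\ref{val}). This proves (\ref{goal}), and with it part (b).

\emph{Step 4: linear controllers.} The cost and admissibility of a linear controller are unchanged if the $q_{kj}$ are replaced by Gaussian variables with the same variance. In that Gaussian model $\hat x$ is linear given the network, so the controllers constructed in Lemma~\ref{le3} are linear. Hence the optimum over linear controllers obeys the bounds of Lemma~\ref{le3} for the Gaussian model.

Steps 1--3 remain valid in that model. There $v=\sigma_q^2$ and $\kappa=0$, each $S_j$ is a constant, and the identity of Lemma~\ref{le2} is Gaussian integration by parts. This proves (c).
\end{IEEEproof}

\begin{remark}
In (\ref{main}), the plant zeros act only through $J_1^*$ and $C_o$, and the channels and the network act only through $\Pi$. Delivered quantization samples count with variance $v_k$. Undelivered ones still excite the bandwidth filter, and they count with their full variance. Also, $\Pi$ is linear in $(\lambda_1^2,\dots,\lambda_m^2)$, so $J^*$ is convex in these variables. Allocating the squared encoder gains under a convex budget is thus a convex problem.
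\end{remark}

Without losses or reordering, $\Pi$ solves a Lyapunov equation.

\begin{corollary}\label{co1}
Let $\D_k=(-\infty,-\tau_k]$, where the $\tau_k$ are constant or random with any joint law. Then, for each realization,
\begin{equation}\label{lyap}
A^T\Pi+\Pi A=\sum_{k=1}^m g_k(A)^TC_k^TC_k\,g_k(A),
\end{equation}
where $g_k(s)=\lambda_ke^{-\tau_ks}f_k(s)/\varphi_k(s)$.

Suppose further that $A$ has a basis of eigenvectors $\mathbf e_i$, with eigenvalues $p_i$ at which $L$ is invertible. Put $\mathbf w_i=C\mathbf e_i$ and $\mathsf G=\operatorname{diag}\{g_k\}$. In case (b) of Theorem~\ref{th2},
\[
J^*=J_1^*+\sum_{i,j}\E(\mathsf P^{-1})_{ji}\;\mathbf w_i^HL^{-H}(p_i)L^{-1}(p_j)\mathbf w_j,
\]
where
\[
\mathsf P_{ij}=\frac{\mathbf w_i^H\mathsf G(p_i)^H\mathsf G(p_j)\mathbf w_j}{\bar p_i+p_j}.
\]
\end{corollary}
\begin{IEEEproof}
By causality, $\Gamma_k$ is the compression to $\D_k$ of the convolution operator with symbol (\ref{spec}). So $\Gamma_k=\varphi_k\varphi_k^*$, where $\varphi_k$ denotes the invertible causal convolution on $L^2(\D_k)$. Moreover, $\varphi_k^{-1}\gamma_k=\lambda_kC_kf_k(A)\varphi_k(A)^{-1}e^{As}$. Hence
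\[
\Pi=\sum_k\int_0^\infty e^{-A^Ts}g_k(A)^TC_k^TC_kg_k(A)e^{-As}ds,
\]
which solves (\ref{lyap}). In the eigenvector basis $\Pi$ becomes $\mathsf P$, and (\ref{CoC}) gives $C_o\mathbf e_i=L^{-1}(p_i)\mathbf w_i$.
\end{IEEEproof}

\begin{remark}\label{rH}
The setting of \cite[Theorem~2]{Chen} has $\tau_k=0$, $\mathcal Y=\mathbb R^m$, simple poles and zeros, and linear control, so that $v_k$ is replaced by $\sigma_{qk}^2$. That paper writes the noise factor as $(\sigma_{nk}^2+|f_k(s)|^2\sigma_{qk}^2)^{1/2}$ and evaluates it at the poles. This expression is not analytic in general, and it must be read as the spectral factor. Section~\ref{s5} shows that the two readings differ. Our proofs do not use the results of \cite{Chen}.
\end{remark}

We now compare linear and nonlinear control.

\begin{corollary}\label{co2}
Let $G$ be unstable, and let $\E\Tr\Pi_0^{-1}<\infty$.

(a) If every $f_k$ is strictly proper, then $J^*=J^*_{\rm lin}$.

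(b) If $d_k\ne0$ for every $k$, then $J^*<J^*_{\rm lin}$.

(c) Let $d_k\ne0$ for every $k$, and let the network have constant delays and no loss. If all $\sigma_{nk}$ are multiplied by $\varepsilon\to0$, then $J^*-J_1^*=O(\varepsilon)$, while $J^*_{\rm lin}-J_1^*$ stays above a positive constant.
\end{corollary}
\begin{IEEEproof}
Part (a) follows from Lemma~\ref{le1}(a). For the other parts, note that $C_o\ne0$, since otherwise (\ref{Go}) would make $G$ stable.

(b) Let $\Gamma_k^{\rm lin}$ be (\ref{Gam}) with $v_k=\sigma_{qk}^2$. For $\chi\in L^2(\D_k)$,
\[
\ip{\chi}{(\Gamma_k^{\rm lin}-\Gamma_k)\chi}=(\sigma_{qk}^2-v_k)\|\mathbf 1_{\D_k}F_k^*\chi\|^2 .
\]
If this vanishes, then $d_k\chi=-\mathbf 1_{\D_k}(F_k^0)^*\chi$. This is a homogeneous Volterra equation running backward from time $0$, so $\chi=0$ by Gronwall's inequality. Thus $\Gamma_k^{\rm lin}-\Gamma_k$ is nonnegative and injective, and so is $\Gamma_k^{-1}-(\Gamma_k^{\rm lin})^{-1}$. Since $\Pi_0\succ0$ almost surely, we get $\Pi\succ\Pi_{\rm lin}$ almost surely. The claim follows from (\ref{main}).

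(c) By Lemma~\ref{le1}(c), the symbols (\ref{spec}) are uniformly $O(\varepsilon)$. So $\Pi^{-1}=O(\varepsilon)$. On the other hand, $\gamma_ka=F_kg$ with $g=\lambda_kC_ke^{As}a$, and on $L^2(\D_k)$,
\[
\ip{F_kg}{(\sigma_{nk}^2I+\sigma_{qk}^2F_kF_k^*)^{-1}F_kg}\le\|g\|^2/\sigma_{qk}^2 .
\]
So $\Pi_{\rm lin}$ is bounded above uniformly in $\varepsilon$.
\end{IEEEproof}

\section{NUMERICAL STUDIES}\label{s5}
The values in this section are evaluations of the formulas above. Take the plant used in \cite{Chen},
\[
G=\frac{s-3}{(s+1)(s-2)},
\]
with $\lambda=2$, $\sigma_q=1$ and no delay. We set $W=0$ to isolate the network term. Without losses, (\ref{siso}) gives $J^*=25\,\varphi(2)^2/f(2)^2$.

First let $f=1$. Then $J^*_{\rm lin}=25(1+\sigma_n^2)$, and $J^*=25/\mathsf I\approx47.9\,\sigma_n$ for small $\sigma_n$:
\begin{center}
\begin{tabular}{c|ccc}
$\sigma_n$ & $0.1$ & $0.01$ & $0.001$\\\hline
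$J^*_{\rm lin}$ & $25.25$ & $25.00$ & $25.00$\\
$J^*$ & $4.79$ & $0.479$ & $0.0479$
\end{tabular}
\end{center}

Next add Markov outages that lose one fifth of the data. For $(\rho_f,\rho_r)=(10,40)$ both rows are multiplied by $1.28$, and for $(2,8)$ by $1.5$. For $(1,4)$ no admissible controller exists.

Finally, remove the outages, and let $f=2/(s+2)$ and $\sigma_n=0.1$. Then $\varphi=0.1(s+2\sqrt{101})/(s+2)$, and $J^*=J^*_{\rm lin}\approx30.5$. The pointwise reading described in Remark~\ref{rH} would give $26.0$, which no admissible controller attains.

\section{CONCLUSIONS}\label{s6}
We have determined the tracking performance limitation of a MIMO NCS over all causal stabilizing controllers, for plants without imaginary-axis poles and for stationary losses and delays that are independent of the signals. The network enters through one random information matrix. The quantization noise enters that matrix through an effective variance, which nonlinear processing lowers exactly when the bandwidth filter has a feedthrough.

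The result concerns the additive quantization model in the fast-sampling limit, with fixed encoder gains. Quantizer overload, channel power constraints, and an explicit value at a fixed slot length remain to be studied.

\end{document}
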